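# Gradient Descent from the Spectral Initialization Recovers Ill-Conditioned Low-Rank Matrices from Random Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the gradient descent algorithm of Zheng and Lafferty, without modification, recovers a positive semidefinite $n\times n$ matrix of rank $r$ and condition number $\kappa$ from $r(n+r^2)\,\mathrm{polylog}(n\kappa)$ Gaussian measurements. The best earlier bound for this algorithm is $O(rn\kappa^2)$. For $r\le\sqrt n$, our bound is the one they conjectured, up to logarithmic factors.

## 1 Introduction

Many semidefinite programs in statistics and signal processing have solutions of low rank. Writing the variable as $ZZ^\top$ with a thin factor $Z$ greatly reduces the number of unknowns [2], and plain gradient descent on $Z$ often works well. The objective is no longer convex, however, and it is natural to ask how many extra measurements this costs.

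We study the question in the model of Zheng and Lafferty [16]. The unknown matrix $X^\star=Z^\star Z^{\star\top}\in\mathbb R^{n\times n}$ has nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$ and condition number $\kappa=\sigma_1/\sigma_r$. One observes $b_i=\operatorname{tr}(A_iX^\star)$ for $i\le m$. The $A_i$ are independent matrices from the Gaussian Orthogonal Ensemble (GOE), with variance $2$ on the diagonal and $1$ elsewhere. The algorithm of [16] takes a spectral initialization and runs gradient descent on
$$f(Z)=\frac1{4m}\sum_{i=1}^m\big(\operatorname{tr}(Z^\top A_iZ)-b_i\big)^2,\qquad Z\in\mathbb R^{n\times r}.$$

Zheng and Lafferty proved convergence for $m\gtrsim r^3\kappa^2n\log n$ and conjectured that $O(rn\log n)$ measurements suffice. Stöger and Zhu [12] reached $O(rn\kappa^2)$, and asked whether the factor $\kappa^2$ is necessary. Our contributions are the following.

- We show that $r(n+r^2)\,\mathrm{polylog}(n\kappa)$ measurements suffice, so the dependence on $\kappa$ drops from quadratic to polylogarithmic. The bound is optimal up to logarithms when $r\le\sqrt n$. This range contains every case in which the bound of [16] is below $n^2$.
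- With a longer step, we show that accuracy $\varepsilon$ takes $\kappa\,\mathrm{polylog}(n\kappa)\log(1/\varepsilon)$ iterations. The bound in [12] is $O(\kappa^2\log(r/\varepsilon))$.
- We analyze the algorithm outside the basin of local convergence. It uses no randomness of its own, but we show that the measurement randomness in its initialization is enough to carry it past saddle points.

Sections 2 and 3 give background, and Section 4 recalls the algorithm. Section 5 states the theorem and reduces it to four results, which are proved in the appendices. Section 6 describes what remains open.

## 2 Semidefinite Programming and Rank Minimization

Consider a semidefinite program in standard form with cost $\operatorname{tr}(\tilde C\tilde X)$, where $\tilde C\succ0$. As observed in [16], a change of variables such as $X=\tilde C^{1/2}\tilde X\tilde C^{1/2}$ turns it into
$$\min_{X\succeq0}\ \operatorname{tr}(X)\quad\text{subject to}\quad\operatorname{tr}(A_iX)=b_i,\quad i\le m.$$
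This is the nuclear norm relaxation of rank minimization. Such relaxations are exact under a restricted isometry property (RIP) [11], which Gaussian measurements have once $m\gtrsim rn$ [4]. The eigenvalues of $X^\star$ play no role in this condition. It is the benchmark for the factored method.

## 3 Related Work

The table lists guarantees, up to constants, for a single spectral step followed by gradient descent. Here $L\asymp\log(2n\kappa)$.

| Analysis | Measurements | Iterations |
|---|---|---|
| Zheng and Lafferty [16] | $r^3\kappa^2n\log n$ | $\kappa^2rn\log(1/\varepsilon)$ |
| Tu et al. [14] | $r^2\kappa^2n$ | $\kappa\log(1/\varepsilon)$ |
| Stöger and Zhu [12] | $r\kappa^2n$ | $\kappa^2\log(r/\varepsilon)$ |
| This paper, long step | $r(n+r^2)L^{40}$ | $\kappa L^{14}(L^{17}+\log(1/\varepsilon))$ |

The closest work is [12]. Its sample bound remains smaller than ours when $\kappa^2$ is below $(1+r^2/n)L^{40}$. Its method has been extended to Riemannian gradient descent [3], scaled gradient descent [9] and Riemannian Gauss–Newton [15]. These methods converge faster, but all three analyses still require $m\gtrsim rn\kappa^2$.

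The factor $\kappa^2$ can be avoided by changing the algorithm. Procrustes Flow [14] first runs projected gradient steps on $n\times n$ matrices. Alternatively, $f$ has no spurious local minima under RIP [1], so one can inject noise [7]. One can also start at a random point, at the price of having no time bound [8]. These arguments do not apply to a starting point computed from the same data as $f$. On general objectives, noiseless gradient descent can need exponential time to pass saddle points [5].

Our proof borrows several ideas. Removing one direction from the measurements comes from [12], and is related to the leave-one-out method [10]. Comparing two perturbed trajectories near a saddle is in the spirit of [7]. Lemma 1 is the first step of the Bartlett decomposition. Appendix E combines the shadowing principle of dynamical systems [6] with the finite-dimensional integration by parts of Malliavin calculus.

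## 4 The Gradient Descent Algorithm

On symmetric matrices define
$$\mathcal H(S)=\frac1{2m}\sum_i\langle A_i,S\rangle A_i,\qquad M=\mathcal H(X^\star)=\frac1{2m}\sum_ib_iA_i .$$
The mean of $\mathcal H$ is the identity. We write $\|\cdot\|$ for the operator norm.

> **Algorithm 1** [16]. Input: $\{A_i,b_i\}$, $r$, $\mu$.
>
> 1. Order the eigenpairs $(v_s,\lambda_s)$ of $M$ by decreasing $|\lambda_s|$. Set $Z_0=[\sqrt{|\lambda_1|}\,v_1,\dots,\sqrt{|\lambda_r|}\,v_r]$.
> 2. Iterate $Z_{t+1}=Z_t-\dfrac{\mu}{\|Z_0\|_F^2}\nabla f(Z_t)$.

We also treat the *long step*, in which $\|Z_0\|^2$ replaces $\|Z_0\|_F^2$. Let $\eta$ be twice the step size, and put
$$X_t=Z_tZ_t^\top,\qquad\Delta_t=X^\star-X_t,\qquad G_t=\mathcal H(\Delta_t).$$
The update is then $Z_{t+1}=(I+\eta G_t)Z_t$.

We first describe the difficulty informally. The error $M-X^\star$ has norm about $\|X^\star\|_F\sqrt{n/m}$. The factor $\kappa^2$ in earlier work makes this smaller than $\sigma_r$. With fewer measurements, some columns of $Z_0$ are essentially eigenvectors of the error. Gradient descent must then find the weak directions of $X^\star$ by itself. The following decomposition supplies the randomness it needs.

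**Lemma 1.** *Let $\beta=\langle M,X^\star\rangle$ and $n_*=n(n+1)/2$. Then*
$$\mathcal H(S)=\beta^{-1}\langle M,S\rangle M+\mathcal B^*\mathcal B(S).\tag{1}$$
*The linear map $\mathcal B$ takes values in $\mathbb R^{m-1}$, is independent of $M$, and vanishes at $X^\star$. In an orthonormal basis of the complement of $X^\star$, its entries are independent $\mathcal N(0,1/m)$. On $\{\beta>0\}$, the matrix $M$ has density*
$$p(M)\propto\beta^{(m-n_*-1)/2}\exp\big(-m\|M\|_F^2/2\beta\big).\tag{2}$$

Thus we can rotate the eigenvectors of $M$ while keeping $\mathcal B$ fixed. This rotates $Z_0$, and it changes $f$ only through the first term of (1). We will show that such rotations can imitate noise injected at later iterations.

## 5 Convergence Analysis

**Definition 1.** Let $d(Z,Z^\star)=\min_U\|Z-Z^\star U\|_F$, where $U$ ranges over orthogonal $r\times r$ matrices.

**Theorem 1.** *There is a universal constant $c_0$ with the following property. Put $N=c_0n\kappa$ and $L=\log N$, and suppose that*
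$$m\ge r(n+r^2)L^{40},\qquad N^{-2}\le\mu\le L^{-14}.$$
*Let $\bar r=r$ for Algorithm 1 and $\bar r=1$ for the long step. Let $T_0=\kappa\bar rL^{17}/\mu$. With probability at least $1-N^{-10}$, for all $t\ge T_0$,*
$$d(Z_t,Z^\star)\le\sqrt{\tfrac3{16}\sigma_r}\,\Big(1-\frac{\mu}{2\kappa\bar r}\Big)^{(t-T_0)/2}.$$

We have not optimized the powers of $L$.

By scaling and orthogonal invariance, assume that $\sigma_1=1$ and $X^\star=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, with $\sigma_i=0$ for $i>r$. Set
$$\delta=L^{-14},\qquad w=L^{-4},\qquad\phi=\|X^\star\|_F,\qquad\bar\sigma=\phi/\sqrt r .$$
The proof uses a universal constant $h$, fixed at the end of this section. Constants hidden in $\lesssim$ may depend on $h$ but not on $c_0$. We choose $c_0$ last, so $L$ exceeds any such constant. We write $O(x)$ and $O_F(x)$ for quantities whose operator norm and Frobenius norm, respectively, are $\lesssim x$.

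We divide time into *stages* $j=0,\dots,J$. Stage $j$ has level $\ell_j=(1-w)^j\delta\bar\sigma$, and $J$ is the first index with $\ell_J\le\sigma_r/10$. The stage occupies the times $t_j\le t<t_{j+1}$, with $t_0=0$. It consists of $2k$ *rounds* of $q_j+1$ steps each, where
$$k=\lceil hL\rceil,\qquad q_j=\lceil hL/(\eta\ell_j)\rceil .$$
Put $\gamma_t=\ell_j$ during stage $j$, $T=t_{J+1}$, and $\gamma_T=\ell_J$.

A *path* is a sequence that starts at $Z_0$ and satisfies
$$Z_{t+1}=(I+\eta G_t)Z_t+\xi_t,\qquad0\le t<T .$$
The perturbation is *small* if $|\xi|:=\sum_t\|\xi_t\|_F\le N^{-100}$. Perturbations appear only in the analysis.

The sampling error $\mathcal E_t=G_t-\Delta_t$ may have large diagonal entries where $\sigma_i$ is large, so we separate those off. Let $E_t$ be $\mathcal E_t$ with its $i$th diagonal entry divided by $1+\sigma_i/\bar\sigma$, for each $i$. Starting from $B_0=I$, define diagonal matrices
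$$a_t=\operatorname{diag}(E_t)/\bar\sigma,\quad\hat X_t=B_t^2X^\star,\quad g_t=(I+a_t)X^\star-\hat X_t,\quad B_{t+1}=(I+\eta g_t)B_t .$$
With $R_t=\hat X_t-X_t$, we have
$$\mathcal E_t=E_t+a_tX^\star,\qquad G_t=R_t+g_t+E_t .$$

**Definition 2.** A path is *regular at time $t$* if $\|R_t\|\le2\gamma_t$ and $\|E_t\|\le\delta\gamma_t$. It is *successful* if it is regular at all $t\le T$ and $\|\Delta_T\|_F\le\sigma_r/20$.

We use two events.

**A1.** The following three conditions hold.

- (i) $|\langle S,\mathcal H(S')-S'\rangle|\le(\delta/L)\|S\|_F\|S'\|_F$ for all symmetric $S,S'$ of rank at most $5r$.
- (ii) $\|M-X^\star\|\le\ell_0/L$.
- (iii) $|\lambda_n|\ge N^{-30}$.

**A2.** For each $t\le T$, if the path is regular at all times before $t$ and $\|R_t\|\le2\gamma_t$, then it is regular at $t$.

Condition (ii) gives $\mu/\bar r\le\eta\le4\delta$. The proof has four steps. The first is a local statement of a familiar kind [14, 16].

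**Theorem 2.** *Assume A1(i) and (ii). If the unperturbed iterates satisfy $\|\Delta_s\|_F\le\sigma_r/10$, then for all $t\ge s$,*
$$d(Z_t,Z^\star)^2\le\tfrac3{16}\sigma_r(1-\eta\sigma_r/2)^{t-s}.$$

Second, a randomly perturbed path reaches this neighborhood. At the first step of each round take $\xi_t=\omega\Gamma_t$, where the $\Gamma_t$ are independent standard Gaussian matrices. At all other steps take $\xi_t=0$.

**Theorem 3.** *Let $\omega=N^{-c}$ for a constant $c>0$, and let $h=10^6+4c$. Fix measurements satisfying A1. The probability that $\xi$ is small, A2 holds, and the path is not successful is at most $N^{-19}$.*

Third, the perturbation can be removed.

**Theorem 4.** *Suppose $m\le N^4$. There is a universal constant $c_1$, independent of $h$, with the following property. Conditionally on $\mathcal B$ and the eigenvalues of $M$, every fixed small $\xi$ satisfies*
$$\mathbb P\big(\|\Delta_T\|_F\le\sigma_r/10\text{ without perturbation}\big)\ge\mathbb P\big(\text{A1 holds and the }\xi\text{-path is successful}\big)-N^{c_1}|\xi| .$$

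Finally, both events are likely.

**Theorem 5.** *Suppose $r(n+r^2)L^{40}\le m\le N^4$. Then A1 fails with probability at most $N^{-19}$. For the randomly perturbed path, the probability that A1 holds, $\xi$ is small, and A2 fails is at most $N^{-19}$.*

**Proof of Theorem 1.** First let $m\le N^4$. Take $c=c_1+103$, which fixes $h$. There are fewer than $N$ rounds, so $|\xi|\le\omega N^3=N^{-c_1-100}$ except with probability $N^{-19}$.

By Theorems 3 and 5, with probability at least $1-4N^{-19}$ this bound holds, A1 holds, and the perturbed path is successful. The schedule depends on the measurements only through the eigenvalues of $M$. We may therefore apply Theorem 4 to each value of $\xi$ and average. With probability at least $1-N^{-10}$, A1 holds and the unperturbed iterates satisfy $\|\Delta_T\|_F\le\sigma_r/10$. Since $T\le T_0$ by (4) below, Theorem 2 finishes the proof.

If $m>N^4$, Appendix F.1 shows that Theorem 2 applies with $s=0$. ∎

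## 6 Conclusion

Gradient descent does not need its spectral initialization to detect the small eigenvalues of $X^\star$. The polynomial dependence on $\kappa$ in earlier sample bounds is therefore unnecessary.

We have not proved the conjecture of [16] in its exact form. Our logarithmic factors are large, and the term $r^3$ dominates when $r>\sqrt n$. That term comes only from the covering argument in Lemma 9. A sharper proof of A2 would extend the near-optimal bound to all ranks.

## A Proof of Lemma 1

Write $\mathcal H=\mathcal A^*\mathcal A$ with $\mathcal A(S)_i=\langle A_i,S\rangle/\sqrt{2m}$. In an orthonormal basis, $\mathcal A$ has independent $\mathcal N(0,1/m)$ entries. The vector $\mathcal A(X^\star)$ has squared norm $\beta$, with $m\beta/\phi^2\sim\chi^2_m$. It is independent of the restriction of $\mathcal A$ to the complement of $X^\star$.

Rotate $\mathbb R^m$ so that this vector becomes $\sqrt\beta e_1$. The first row of $\mathcal A$ is then $M/\sqrt\beta$, and the other rows form $\mathcal B$. Moreover,
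$$M=\beta X^\star/\phi^2+\sqrt{\beta/m}\;\tilde W,\tag{3}$$
where $\tilde W$ is standard Gaussian on the complement of $X^\star$, and $\beta,\tilde W,\mathcal B$ are independent. Multiplying the density of $\beta$ by the conditional density of the second term gives (2). ∎

## B Ingredients

Throughout this appendix, A1 holds and $\xi$ is small.

Each stage has $\sum\eta\gamma_t\asymp L^2$, and $J\lesssim L^5$. In stage $j\ge1$, summing a geometric series gives $\eta(t+1)\gamma_t\asymp L^2\min(j,1/w)$. Also $\ell_J\ge\sigma_r/20$ if $J\ge1$, and $\ell_0\ge\delta\sigma_r$. Hence
$$\sum_t\eta\gamma_t\lesssim L^7,\qquad\eta(t+1)\gamma_t\lesssim L^6,\qquad T\le\frac{L^{17}}{\eta\sigma_r}\le N^4 .\tag{4}$$
The same computation gives $(s+1)\gamma_s\lesssim(t+1)\gamma_t$ for $s\le t$. This proves the first of two bounds that we use repeatedly:
$$\sum_{s<t}\frac{\gamma_s}{t-s}\lesssim L\gamma_t,\qquad x(1-x)^u\le\frac1{u+1}\quad(0\le x\le1).\tag{5}$$
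The error allowances in our recursions are at least $\eta\delta\gamma_t^2\ge N^{-6}$. Terms caused by a small perturbation are much smaller, and we absorb them without comment.

Let $D_t=X^\star+\gamma_tI$. Both $X^\star O(1)$ and $O(\gamma_t)$ have the form $D_tO(1)$.

**Lemma 2.** *Suppose the path is regular before $t$ and $\|R_t\|\le2\gamma_t$. Then*
$$\|B_t^2-I\|\lesssim\delta L\gamma_t/\bar\sigma\le\delta^2L,\qquad\|\Delta_t\|_F\le3\sqrt r\,\gamma_t .$$
*Suppose it is also regular at $t$. Then $g_t$ and $\hat X_t-X^\star$ are $X^\star O(\delta^2L)$, the matrices $X_t$ and $G_t$ are $D_tO(1)$, and $\mathcal E_t$ and $g_t+E_t$ are $D_tO(\delta)$. Moreover,*
$$R_{t+1}=R_t-\eta(X_tR_t+R_tX_t)+\eta\gamma_t\big(D_tO(\delta)+O(\delta)D_t\big).\tag{6}$$

*Proof.* Let $x_s=(B_s^2-I)_{ii}$ and $\alpha_s=(a_s)_{ii}$. Then $|\alpha_s|\le\delta\gamma_s/\bar\sigma\le\delta^2$ and $(g_s)_{ii}=\sigma_i(\alpha_s-x_s)$. By induction, $|x_s|\le\delta^2$ and
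$$x_{s+1}=x_s+\tau_s(\alpha_s-x_s)\quad\text{with }\tau_s\in[\eta\sigma_i,3\eta\sigma_i].$$
So $|x_t|\le3\sum_{s<t}|\alpha_s|/(t-s)$, and (5) gives the first claim.

Next, $\Delta_t=R_t+X^\star-\hat X_t$. We have $\|R_t\|_F\le2\sqrt{2r}\gamma_t$ and $\|X^\star-\hat X_t\|_F\lesssim\delta L\sqrt r\gamma_t$, which gives the second claim. The stated forms now follow from the definitions.

Finally, drop the index $t$ and put $S=R+E$. Then
$$R_{t+1}=(I+\eta g)R(I+\eta g)-\eta SX(I+\eta g)-\eta(I+\eta g)XS-\eta^2SXS .$$
Expanding and using $\eta\le4\delta$ gives (6). ∎

**Lemma 3.** *Let $s\le t$ lie in an interval spanned by at most two consecutive stages, endpoints included. Suppose the path is regular before $t$. With $\Phi=(I-\eta X_{t-1})\cdots(I-\eta X_s)$,*
$$R_t=\Phi R_s\Phi^\top+O(L^{-10}\gamma_t).$$

*Proof.* The term $\eta^2X_uR_uX_u$ fits into the error in (6). So $R_{u+1}=(I-\eta X_u)R_u(I-\eta X_u)+S_u$, where $S_u$ has the form of that error. Define
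$$\Theta_s=0,\qquad\Theta_{u+1}=(I-\eta\hat X_u)\Theta_u(I-\eta\hat X_u)+S_u .$$
The $\hat X_u$ are diagonal and comparable to $X^\star$, so (5) gives $\|\Theta_u\|\lesssim\delta L^2\gamma_t$. Since $\hat X_u-X_u=O(\gamma_t)$,
$$R_{u+1}-\Theta_{u+1}=(I-\eta X_u)(R_u-\Theta_u)(I-\eta X_u)+O(\eta\delta L^2\gamma_t^2).$$
The factors are contractions, and the errors sum to $O(\delta L^4\gamma_t)$. ∎

**Lemma 4.** *On a successful path, $\sigma_{\min}(Z_t)\ge N^{-16}$ for all $t\le T$.*

*Proof.* Let $C_t=Z_t^\top Z_t$, with least eigenvalue $x_t$. Since $G_t\succeq-X_t-\delta\gamma_tI$, an unperturbed step gives
$$C_{t+1}\succeq C_t-2\eta C_t^2-2\eta\delta\gamma_tC_t .$$
Hence $1/x_{t+1}\le(1+4\eta\delta\gamma_t)/x_t+4\eta$. A perturbation changes $\sqrt{x_{t+1}}$ by at most $\|\xi_t\|_F$. By A1(iii) and (4), $1/x_t\lesssim N^{30}$ for all $t$. ∎

## C Linear Convergence

Let $U^\star$ consist of the first $r$ coordinate vectors, and $U^\star_\perp$ of the others.

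**Lemma 5.** *Assume A1(i) and $\eta\le4\delta$. Suppose that $\|G_t\|\le1$, and that $\|X_t-\hat X\|\le\sigma_r/5$ for some $\hat X$ with $0.9X^\star\preceq\hat X\preceq1.1X^\star$. Then an unperturbed step multiplies $f$ by at most $1-\eta\sigma_r/2$.*

*Proof.* Drop the index $t$. Let $P$ be the projection onto the range of $Z$, and $P^\perp=I-P$. We have $\sigma_{\min}(Z)^2\ge0.7\sigma_r$ and
$$\|P^\perp U^\star\|\le\|P^\perp\hat X\|/(0.9\sigma_r)\le2/9 .$$
Since $P^\perp\Delta P^\perp=P^\perp\Delta U^\star U^{\star\top}P^\perp$, it follows that
$$\|\Delta\|_F^2\le2\|\Delta P\|_F^2+(2/9)^2\|\Delta\|_F^2 .$$
By A1(i), $\|GP\|_F^2\ge0.45\|\Delta\|_F^2$. As $f(Z)=\frac12\langle\Delta,\mathcal H\Delta\rangle$, we get $\|GZ\|_F^2\ge\sigma_rf(Z)/2$.

The step adds $Y=\eta(GX+XG)+\eta^2GXG$ to $X$. It changes $f$ by
$$-\langle G,Y\rangle+\tfrac12\langle Y,\mathcal HY\rangle=-(2\eta+O(\eta^2))\|GZ\|_F^2\le-\eta\|GZ\|_F^2 .\qquad∎$$

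**Proof of Theorem 2.** Apply Lemma 5 inductively with $\hat X=X^\star$. Together with A1(i), it gives
$$\|\Delta_t\|_F^2\le(\sigma_r/5)^2(1-\eta\sigma_r/2)^{t-s},$$
which also maintains its hypotheses. Now use the inequality
$$d(Z,Z^\star)^2\le\frac{\|ZZ^\top-X^\star\|_F^2}{2(\sqrt2-1)\sigma_r},$$
valid for all $Z\in\mathbb R^{n\times r}$ [14, Lemma 5.4]. ∎

## D Regularity Condition

Fix measurements satisfying A1 and a stage $j\ge1$. Write $\ell=\ell_j$, $q=q_j$ and $\rho=1+\eta\ell$. Let $\Pi$ be the projection onto the coordinates with $\sigma_i\le4\ell$.

We attach a normalized derivative to each round. Its conditional mean is nearly zero. If the stage makes no progress, however, these derivatives nearly fix a common vector. Matrix concentration shows that this is unlikely.

### D.1 The derivative across a round

Fix a round and all earlier perturbations. Let $\omega\Gamma$ be its perturbation, and let $Z_{(0)},\dots,Z_{(q)}$ be the iterates that follow it. Let $\mathcal S$ be the set of $\Gamma$ such that the perturbation so far is small, the path is regular through the end of the round, and $\|R_t\|\le(1+w)\ell$ during the round. Define
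$$\Xi(\Gamma)=\omega^{-1}\rho^{-q}\,\Pi Z_{(q)} .$$

**Lemma 6.** *For $\Gamma,\Gamma'\in\mathcal S$,*
$$\|\Xi(\Gamma)-\Xi(\Gamma')\|_F\le4\|\Gamma-\Gamma'\|_F,\qquad\sum_{i<q}\eta\rho^{-2i}\|X_{(i)}-X'_{(i)}\|_F^2\lesssim\omega^2\|\Gamma-\Gamma'\|_F^2 .$$

*Proof.* For simultaneous iterates $Z,Z'$, let
$$e^2=\min_U\big(\|Z-Z'U\|_F^2+\ell\|I-U\|_F^2\big),$$
with $U$ orthogonal. At a minimizer, put $V=Z-Z'U$, $A=Z^\top Z'U$ and $S=X-X'$. The optimality condition of this Procrustes problem says that $A+\ell U$ is symmetric and positive semidefinite. Expanding the left side below therefore gives
$$\langle V,(X+X')V\rangle=\|S\|_F^2+\|A-A^\top\|_F^2-2\langle V^\top V,A\rangle\le\|S\|_F^2+4\ell e^2 .\tag{7}$$

Let $\bar G=(G+G')/2$ and $\bar Z=(Z+Z'U)/2$. Then $S=V\bar Z^\top+\bar ZV^\top$. With $U$ held fixed, one step sends $V$ to
$$V+\eta\bar GV-\eta\mathcal H(S)\bar Z .$$
By Lemma 2, $G\preceq(1+2w)\ell I+\delta X$ and $\|Gx\|^2\lesssim\ell^2\|x\|^2+x^\top Xx$ for all $x$. The same holds for $G'$. Square the update, and use (7) and A1(i). The next value $e_+$ of $e$ satisfies
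$$e_+^2\le\rho^2(1+O(\eta w\ell))\,e^2-\tfrac\eta2\|S\|_F^2 .$$

Initially $e\le\omega\|\Gamma-\Gamma'\|_F$, and $q\eta w\ell\lesssim L^{-3}$. Summing gives the second claim. It also gives $\rho^{-2q}e^2\le2\omega^2\|\Gamma-\Gamma'\|_F^2$ at the end of the round. Finally $\|\Pi Z'\|^2\le7\ell$, so $\|\Pi(Z-Z')\|_F\le\sqrt8\,e$. ∎

Let $\mathcal J$ be the derivative of the polynomial map $\Xi$. Then $\mathcal JV_0=\rho^{-q}\Pi V_q$, where
$$V_{i+1}=(I+\eta G_{(i)})V_i-\eta\mathcal H(S_i)Z_{(i)},\qquad S_i=V_iZ_{(i)}^\top+Z_{(i)}V_i^\top .\tag{8}$$
At every density point of $\mathcal S$, and hence almost everywhere on $\mathcal S$, Lemma 6 gives
$$\|\mathcal J\|\le4,\qquad\sum_{i<q}\eta\rho^{-2i}\|S_i\|_F^2\lesssim\|V_0\|_F^2 .\tag{9}$$

### D.2 A stage without progress

**Lemma 7.** *Suppose that $\xi$ is small, the path is regular through $t_{j+1}$, and*
$$\|R_{t_j}\|\le\ell,\qquad\|R_{t_{j+1}}\|>(1-w)\ell .$$
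*Outside a null event, there is a $V$ with $\|V\|_F\le1$ such that $\langle V,\mathcal JV\rangle\ge1/2$ in each of the first $k$ rounds.*

*Proof.* By Lemma 3, $\|R_t\|\le(1+w)\ell$ throughout the stage. So (9) applies in every round.

*A lower bound on $R_t$.* Take $t\in[t_j,t_{j+1}]$ and a unit vector $v_t$. Define $v_s=(I-\eta X_s)v_{s+1}$ for $s<t$. Then
$$\eta\|Z_s^\top v_s\|^2\le\eta\|Z_s^\top v_{s+1}\|^2\le\|v_{s+1}\|^2-\|v_s\|^2 .\tag{10}$$
For $s\ge t_{j-1}$, Lemma 3 gives $v_s^\top R_sv_s=v_t^\top R_tv_t+O(L^{-10}\ell)$. Also $v_s^\top R_sv_s\ge-\|Z_s^\top v_s\|^2$. There are at least $L^2/(\eta\ell)$ times $s\in[t_{j-1},t)$. Averaging over them and using (10), we get
$$R_t\succeq-2L^{-2}\ell I,\qquad\text{and hence}\qquad\|U_\perp^{\star\top}Z_t\|^2\le2L^{-2}\ell .\tag{11}$$

*A fixed left vector.* Now take $t=t_{j+1}$, and let $v_t$ be a top eigenvector of $R_t$. By (11), its eigenvalue exceeds $(1-w)\ell$. Throughout the stage, $v_s^\top R_sv_s\ge(1-2w)\ell$. Therefore
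$$\|v_s\|^2\ge1-3w,\qquad\sum_s\eta\|Z_s^\top v_{s+1}\|^2\le3w,\qquad\|(R_s-\ell I)v_s\|^2\le7w\ell^2 .\tag{12}$$

Put $u=\Pi v_{t_j}$. Since $\|\Pi Z_s\|^2\le7\ell$, Cauchy–Schwarz gives $\|\Pi v_s-u\|\lesssim L\sqrt w=1/L$. For the remaining coordinates, use
$$(\hat X_s-\ell I)v_s=Z_sZ_s^\top v_s+(R_s-\ell I)v_s .$$
On these coordinates $\hat X_s\succeq3\ell I$, and we always have $X_s\preceq\hat X_s+2\ell I$. So the inverse of $\hat X_s-\ell I$ there, applied to $(I-\Pi)Z_s$, has norm $O(\ell^{-1/2})$. It follows that
$$\|v_s-u\|^2\lesssim L^{-2}+\|Z_s^\top v_s\|^2/\ell .$$
Together with (12), this gives $\|u\|=1-O(1/L)$. It also gives, for the sum over any one round,
$$\sum_s\eta\,u^\top\big((1+w)\ell I-R_s\big)u\lesssim1/L .\tag{13}$$

For a symmetric $A$ with $0\preceq A\preceq I$, convexity in an eigenbasis gives
$$\|Ax-u\|^2\le\|x-u\|^2+u^\top(I-A)u .$$
Apply this successively with $A=(I+\eta R_s)/(1+\eta(1+w)\ell)$. By (13), the product of these matrices over a round moves $u$ by $O(L^{-1/2})$. Moreover,
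$$B_{s+1}^{-1}(I+\eta G_s)B_s=I+\eta B_{s+1}^{-1}(R_s+E_s)B_s=I+\eta R_s+O(\eta\delta\ell).\tag{14}$$
Thus any $i$ consecutive factors $I+\eta G_s$ in a round have a product of norm at most $2\rho^i$, and
$$\rho^{-q}(I+\eta G_{(q-1)})\cdots(I+\eta G_{(0)})\,u=u+O(L^{-1/2}).\tag{15}$$

*A fixed right vector.* By (12), some time $s$ in the second half of the stage has $\|Z_s^\top v_s\|^2\lesssim w\ell$. Since $U_\perp^{\star\top}R_s=-U_\perp^{\star\top}Z_sZ_s^\top$, (11) and (12) give $\|U_\perp^{\star\top}v_s\|\lesssim\sqrt w$. So $\|U^{\star\top}v_s\|\ge1/2$, while
$$\|Z_s^\top U^\star U^{\star\top}v_s\|\lesssim\sqrt\ell/L .$$
The matrix $U^{\star\top}Z_s$ is square, so it also has a unit right singular vector $y$ with singular value $O(\sqrt\ell/L)$. By (11), $\|Z_sy\|\lesssim\sqrt\ell/L$.

By (11), the least singular value of the matrix (14) is at least $1-3\eta\ell/L^2$. The product of these numbers over the stage is $\gtrsim1$. Hence $\|Z_{s'}y\|\lesssim\sqrt\ell/L$ at all earlier times $s'$ in the stage.

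*Conclusion.* Take $V=V_0=uy^\top$, and multiply (8) by $y$. In each of the first $k$ rounds, (9) and Cauchy–Schwarz show that the terms $\eta\mathcal H(S_i)Z_{(i)}y$ contribute
$$\lesssim\frac{\sqrt\ell}L\sum_{i<q}\eta\rho^{-i}\|S_i\|_F\lesssim L^{-1/2}$$
to $\rho^{-q}V_qy$. By (15) and $\Pi u=u$, we get $\langle V,\mathcal JV\rangle=1-O(L^{-1/2})$. ∎

### D.3 Proof of Theorem 3

We first bound the probability of the event in Lemma 7. Fix a round and condition on the past. Since $\rho^q\ge N^{h/2}$, we have $\|\Xi\|_F\le1/N$ on $\mathcal S$.

Extend $\Xi|_{\mathcal S}$ by Kirszbraun's theorem, and project onto the ball of radius $1/N$. This gives a $4$-Lipschitz map whose derivative equals $\mathcal J$ almost everywhere on $\mathcal S$. By Gaussian integration by parts, its mean derivative has norm at most $1/N$. With $\pi=\mathbb P(\Gamma\notin\mathcal S)$, it follows that $\|\mathbb E[\mathcal J1_{\mathcal S}]\|\le4\pi+1/N$. Define
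$$\mathcal Y=\mathcal J1_{\mathcal S}-\frac{\mathbb E[\mathcal J1_{\mathcal S}]}{\pi+1/N}\,1_{\mathcal S^c}.$$
Then $\|\mathcal Y\|\le4$ and $\|\mathbb E\mathcal Y\|\le4/N$.

The matrix Azuma inequality [13, Theorem 7.1] concerns $k$ symmetric martingale differences of dimension $n'$ and norm at most $b$. It says that their sum has an eigenvalue above $x$ with probability at most $n'e^{-x^2/(8kb^2)}$. Apply it to the centered symmetric parts of $\mathcal Y$ in the first $k$ rounds, with $n'=nr$, $b=5$ and $x=k/4$. By Lemma 7, the event described there has probability at most $nr\,e^{-k/3200}\le N^{-20}$. Exclude this event for every stage $j\ge1$, at a total cost of at most $N^{-19}$.

Now suppose that $\xi$ is small and A2 holds. By Weyl's inequality, the negative eigenvalues of $M$, and those omitted from $Z_0$, have modulus at most $\|M-X^\star\|$. Hence
$$\|R_0\|=\|\Delta_0\|\le3\|M-X^\star\|\le3\ell_0/L .\tag{16}$$

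Suppose the path is regular before $t_j$ and $\|R_{t_j}\|\le\ell_j$. Applying A2 and Lemma 3 alternately shows that it is regular through $t_{j+1}$. Then $\|R_{t_{j+1}}\|\le(1-w)\ell_j$. For $j=0$ this follows from (16) and Lemma 3. For $j\ge1$ we have just excluded the alternative. By induction, the path is regular through $T$.

In stage $J$ we have $\|R_t\|\le\sigma_r/5$, so Lemma 5 applies at every step. This stage has at least $10L^2/(\eta\sigma_r)$ steps, and the perturbations add at most $N^{-90}$ to $f$. Therefore $f(Z_T)\lesssim re^{-5L^2}+N^{-90}$, and the path is successful. ∎

## E Initialization

Condition on $\mathcal B$ and on $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. This fixes $\eta$ and the schedule. Write $M=U\Lambda U^\top$, giving the eigenvectors random signs. These signs do not affect $X_t$ or $d(Z_t,Z^\star)$ in Algorithm 1. By Weyl's integration formula, $U$ has density $p(U)\propto p(U\Lambda U^\top)$ with respect to Haar measure.

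Regard $x=(U,Z_1,\dots,Z_T)$ as a free variable. The matrix $U$ determines $Z_0$, and it determines $\mathcal H$ through (1). Set
$$F(x)=\big(Z_{t+1}-(I+\eta G_t)Z_t\big)_{0\le t<T}.$$
Let $\mathcal K$ be the set of $x$ for which A1 holds, $\xi=F(x)$ is small, and the path is successful. We may assume that $\mathcal K$ is nonempty.

### E.1 Surjectivity of the derivative

**Lemma 8.** *On $\mathcal K$, the adjoint of the derivative satisfies $\|F'(x)^*P\|\ge N^{-70}\|P\|$ for all $P=(P_1,\dots,P_T)$, in Euclidean norms.*

*Proof.* The derivative of one step is the self-adjoint map
$$\mathcal T_tV=(I+\eta G_t)V-\eta\mathcal H(VZ_t^\top+Z_tV^\top)Z_t .$$
Put $P_0=\mathcal T_0P_1$, and define
$$K_t=Z_tP_t^\top,\qquad W_t=K_tR_t,\qquad\bar K=\max_t\|K_t\|_F .$$
By Lemma 4, $\|P_t\|_F\le N^{16}\bar K$. So it suffices to rule out $\|F'(x)^*P\|\le N^{-50}\bar K$ with $\bar K>0$.

Assume this inequality. The $Z_t$-components of $F'(x)^*P$ then give $P_T=0$ and $P_t=\mathcal T_tP_{t+1}$, up to errors of size $N^{-50}\bar K$. These errors and those due to $\xi$ contribute at most $N^{-40}\bar K$ to each identity below. We absorb them.

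*The condition at time zero.* Let $\Omega$ be skew-symmetric and supported on the coordinates with $\sigma_i\le32\ell_0$. The variation $\dot U=\Omega U$ gives $\dot Z_0=\Omega Z_0$ and $\dot M=\Omega M-M\Omega$. By A1(ii), $\|\dot M\|_F\lesssim\ell_0\|\Omega\|_F$.

For symmetric $S$ of rank at most $2r$, A1(i) gives $|\langle M,S\rangle|\le2\phi\|S\|_F$. Also $\beta\ge\phi^2/2$. Differentiating (1) and using Lemma 2,
$$|\langle S,\dot{\mathcal H}\Delta_t\rangle|\lesssim\|\dot M\|_F\|S\|_F\|\Delta_t\|_F/\phi\lesssim\delta\gamma_t\|\Omega\|_F\|S\|_F .$$
The component of $F'(x)^*P$ along this variation is
$$-\langle P_0,\Omega Z_0\rangle-\eta\sum_t\langle P_{t+1},\dot{\mathcal H}(\Delta_t)Z_t\rangle .$$
By (4), we conclude that
$$\big\|\big((K_0-K_0^\top)_{ij}\big)_{\sigma_i,\sigma_j\le32\ell_0}\big\|_F\lesssim\delta L^7\bar K .\tag{17}$$

*A closed system for $K$ and $W$.* The difference $P_t^\top Z_t-P_{t+1}^\top Z_{t+1}$ is symmetric. Hence $P_t^\top Z_t$ is symmetric, and
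$$K_tX_t=X_tK_t^\top .\tag{18}$$
Write $K=K_{t+1}$, and omit the index $t$ on other matrices. From (18), $K\hat X_{t+1}=X_{t+1}K^\top+KR_{t+1}$. Therefore
$$KD=D\,O_F(\bar K).\tag{19}$$

With $\tilde K=Z_tP_{t+1}^\top$ we have $K=(I+\eta G)\tilde K$, and
$$K_t=K-\eta(G\tilde K-\tilde KG)-\eta X\mathcal H(\tilde K+\tilde K^\top).$$
On the right, replace $\mathcal H$ by the identity, $\tilde K$ by $K$, and $G$ by $R$. By A1(i), Lemma 2 and (19), each replacement costs $\eta D\,O_F(\delta\bar K)$. Replacing $XK^\top$ by $KX$ has the same cost, by (18), (19) and $X_{t+1}-X_t=\eta D\,O(1)$. So does replacing $\hat X$ by $X^\star$. We obtain
$$K_t=K-\eta(X^\star K+KX^\star-2KR)+\eta D\,O_F(\delta\bar K).\tag{20}$$

Next, $W_t-W_{t+1}=(K_t-K)R+K(R-R_{t+1})$. Insert (20) and (6), with $X^\star-R$ in place of $X$ in the latter. The terms $KX^\star R$ and $KR^2$ cancel, leaving
$$W_t=W_{t+1}-\eta(X^\star KR-KRX^\star)+\eta\gamma_t\big(D\,O_F(\delta\bar K)+O_F(\delta\bar K)D\big).$$
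In both equations we may replace $KR$ by $W_{t+1}$, since $R_{t+1}-R=O(\eta\gamma_t)$.

Thus the entries $x_s=(K_s)_{ij}$ and $y_s=(W_s)_{ij}$ satisfy $x_T=y_T=0$ and
$$\begin{aligned}x_s&=(1-\eta(\sigma_i+\sigma_j))x_{s+1}+2\eta y_{s+1}+\eta(\sigma_i+\sigma_j+\gamma_s)\,O(e_s),\\ y_s&=(1-\eta(\sigma_i-\sigma_j))y_{s+1}+\eta\gamma_s(\sigma_i+\sigma_j+\gamma_s)\,O(e_s).\end{aligned}\tag{21}$$
For each $s$, the numbers $e_s=e_s^{ij}\ge0$ form a matrix of Frobenius norm $\lesssim\delta\bar K$.

*Solving the system.* Fix $t$, and put $\alpha_s=L^6\eta\gamma_s+1/(1+|s-t|)$. By (4), $\sum_s\alpha_s\lesssim L^{13}$. So the matrix with entries $\sum_s\alpha_se_s^{ij}$ has Frobenius norm $O(\bar K/L)$. We split the entries of $K_t$ into three groups.

(a) Suppose $\sigma_i\ge\sigma_j$. Solving backward gives
$$|y_u|\lesssim\sum_{s\ge u}\eta\gamma_s(\sigma_i+\sigma_j+\gamma_s)e_s .$$
Insert this in the first equation of (21), and use (4), (5) and
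$$\sum_{v=0}^{s}\eta(1-\eta(\sigma_i+\sigma_j))^v\le\min\Big(\eta(s+1),\frac1{\sigma_i+\sigma_j}\Big).$$
The result is $|x_t|\lesssim\sum_s\alpha_se_s$. So this group has Frobenius norm $O(\bar K/L)$, at every time.

(b) Suppose $\sigma_i<\sigma_j$ and $\sigma_j>32\gamma_t$. By (18), $K_t\hat X_t-\hat X_tK_t^\top=W_t-W_t^\top$. Therefore
$$|(K_t)_{ij}|\le2|(K_t)_{ji}|+\frac{|(W_t-W_t^\top)_{ij}|}{16\gamma_t}.$$
By (a) and $\|W_t\|_F\le2\gamma_t\bar K$, this group has norm at most $\bar K/4+O(\bar K/L)$.

(c) Suppose $\sigma_i<\sigma_j\le32\gamma_t$. Put $z_s=\sigma_jx_s-y_s$. Then (21) gives
$$z_s=(1-\eta(\sigma_i+\sigma_j))z_{s+1}+\eta(\sigma_j^2+\gamma_s^2)\,O(e_s),$$
and, for $s<t$,
$$x_s=(1+\eta(\sigma_j-\sigma_i))x_{s+1}-2\eta z_{s+1}+\eta\gamma_s\,O(e_s).$$
Solve the first equation backward and the second forward:
$$|x_t|\lesssim|x_0|+\sum_s\eta e_s\Big(\gamma_s+(\sigma_j^2+\gamma_s^2)\sum_{0\le u\le\min(s,t)}\eta(1-\eta\sigma_j)^{s-u}\Big).$$
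Inside the bracket, the term with $\gamma_s^2$ is $O(L^6\gamma_s)$. The term with $\sigma_j^2$ is at most $\sigma_j\le32\gamma_s$ when $s\le t$. By (5), it is at most $1/(\eta(s-t+1))$ when $s>t$. Hence $|x_t|\lesssim|x_0|+\sum_s\alpha_se_s$. By (17) and (a) at time zero, this group also has norm $O(\bar K/L)$.

Adding the groups and maximizing over $t$ gives $\bar K\le\bar K/4+O(\bar K/L)$, a contradiction. ∎

### E.2 Proof of Theorem 4

In this proof, $C$ denotes universal exponents. They do not depend on $h$, because $T\le N^4$.

On $\mathcal K$, A1(i) gives $\langle S,\mathcal HS\rangle\le2\|S\|_*^2\le2n\|S\|_F^2$ for every symmetric $S$. Also $\beta\ge3/4$ and $\|Z_t\|\le2$. By (1), (2) and $m\le N^4$, the first two derivatives of $F$ and the gradient of $\log p$ are bounded by $N^C$ near $\mathcal K$.

We can therefore choose $\epsilon=N^{-C}$ so that the following hold on the $2\epsilon$-neighborhood of $\mathcal K$: these derivative bounds, Lemma 8 with half its constant, and $\|\Delta_T\|_F\le\sigma_r/10$. Let
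$$\varphi(x)=\big(1-\operatorname{dist}(x,\mathcal K)/\epsilon\big)_+ .$$

On $\{\beta>0\}$, the map $x\mapsto(U,F(x))$ is a diffeomorphism. It is triangular with identity diagonal blocks, so it preserves volume. Write $x(U,\xi)$ for its inverse, and define
$$\mathcal I(\xi)=\int\varphi(x(U,\xi))\,p(U)\,dU .$$

For a unit vector $e$, consider the vector field $v=F'^*(F'F'^*)^{-1}e$. The bounds above give $|\operatorname{div}(\varphi pv)|\le N^Cp$ almost everywhere. In the coordinates $(U,\xi)$, the $\xi$-component of $v$ is the constant $e$. Divergence is unchanged by a volume-preserving change of coordinates. The divergence in $U$ integrates to zero over the orthogonal group. Hence, for almost every $\xi$,
$$|\partial_e\mathcal I(\xi)|=\Big|\int\operatorname{div}(\varphi pv)(x(U,\xi))\,dU\Big|\le N^C .$$
Since $\mathcal I$ is locally Lipschitz, $\mathcal I(0)\ge\mathcal I(\xi)-N^C|\xi|$. The first probability in Theorem 4 is at least $\mathcal I(0)$, and the second is at most $\mathcal I(\xi)$. ∎

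## F Sample Complexity

### F.1 The event A1

We use the RIP bound for GOE measurements [12, Lemma 2.2]; see also [4]. If $m\ge C\epsilon^{-2}(sn+\log(2/\pi))$, then with probability at least $1-\pi$, every symmetric $S$ of rank at most $s$ satisfies
$$|\langle S,\mathcal HS\rangle-\|S\|_F^2|\le\epsilon\|S\|_F^2 .$$
Taking $s=10r$, $\epsilon=\delta/L$ and $\pi=N^{-20}$, and polarizing, gives (i).

By (3) and the standard tail bounds for $\chi^2$ variables and GOE norms,
$$\|M-X^\star\|\lesssim\phi\sqrt{nL/m}$$
except with probability $N^{-20}$. This gives (ii). If $m>N^4$, it also gives $\|\Delta_0\|_F\le3\sqrt{2r}\|M-X^\star\|\le\sigma_r/10$, as used in the proof of Theorem 1.

Now let $m\le N^4$. If $M$ satisfies (ii), then (2) gives $p(M)\le2p(M+sI)$ for $0\le s\le N^{-7}$. For each such $s$, the probability that (ii) holds and (iii) fails is therefore at most
$$2\,\mathbb P\big(\sigma_{\min}(M-sI)<N^{-30}\big).$$
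Averaging over $s$ bounds it by $4nN^{-23}$.

### F.2 Covering the possible paths

Fix $M$ with its eigenvectors, and a small $\xi$. Let $Q$ be symmetric of rank at most $r+1$, with $\|Q\|_F=1$ and $\langle Q,X^\star\rangle=0$. Put
$$\theta=\theta(Q)=\|Q\|_*+\sum_i\sigma_i|Q_{ii}|/\bar\sigma\ \ge1 .$$
Write $\mathcal B(S)=\mathcal B_0(S)+\langle Q,S\rangle\nu$ with $\nu=\mathcal B(Q)$. Then $\nu\sim\mathcal N(0,I/m)$ is independent of $\mathcal B_0$.

Fix $\mathcal B_0$ and a time $t$. Call a vector $\nu$ *admissible* if the resulting operator satisfies A1, its path is regular before $t$, and $\|R_t\|\le2\gamma_t$. For admissible $\nu$, Lemma 2 and the definition of $E_s$ give
$$|\langle Q,\Delta_s\rangle|\lesssim\theta\gamma_s\quad(s\le t),\qquad|\langle Q,\mathcal E_s\rangle|\le\delta\theta\gamma_s\quad(s<t).\tag{22}$$

Paths with different $\nu$ may separate near saddle points. We therefore use a family of comparison paths, where [12] uses a single one.

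**Lemma 9.** *The admissible vectors can be partitioned into $\exp(O(r^2L^8))$ cells so that any two paths from one cell satisfy $\|X_s-X_s'\|_F\le\theta\gamma_s$ for all $s\le t$.*

*Proof.* Let $\|S\|_{(r)}$ be the Euclidean norm of the $r$ largest singular values of $S$. Then $\|SS'\|_F\le\|S\|_{(r)}\|S'\|$ whenever $S'$ has rank at most $r$.

Consider two admissible paths, and put $Y_s=X_s-X_s'$. Suppose that $\|Y_u\|_F\le\theta\gamma_u$ for all $u\le s$, where $s<t$. We derive three estimates.

*The sampling errors are close.* The operator $\mathcal D=\mathcal H-\mathcal H'$ maps the complement of $Q$ to multiples of $Q$. With $\alpha=\langle Q,\Delta_s\rangle$, we therefore have
$$\mathcal D\Delta_s=\alpha\mathcal DQ+\big(\langle Q,\mathcal D\Delta_s\rangle-\alpha\langle Q,\mathcal DQ\rangle\big)Q,$$
$$\mathcal E_s-\mathcal E_s'=\mathcal D\Delta_s-(\mathcal H'Y_s-Y_s).$$
The second identity, (22) and A1(i) give $|\langle Q,\mathcal D\Delta_s\rangle|\lesssim\delta\theta\gamma_s$. Inserting this in the first yields
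$$\|\mathcal E_s-\mathcal E_s'\|_{(r)}\lesssim\delta\theta\gamma_s .\tag{23}$$

*The paths separate slowly.* Omitting the index $s$,
$$Y_{s+1}=(I+\eta G)Y(I+\eta G)+\eta(G-G')X'(I+\eta G)+\eta(I+\eta G')X'(G-G'),$$
where $G-G'=-Y+\mathcal E-\mathcal E'$. By Lemma 2 and (23),
$$Y_{s+1}=Y_s-\eta(X^\star Y_s+Y_sX^\star)+\eta\theta\gamma_s\big(O_F(\gamma_s)+D_sO_F(\delta)+O_F(\delta)D_s\big).\tag{24}$$

*They separate in few directions.* Let $\Psi_0$ be the projection onto the complement of the span of $U^\star$ and $Z_0$. Define
$$\Psi_{u+1}=(I+\eta G_u)^{-1}(I-\eta X_u)\Psi_u=(I-\eta X^\star-\eta\mathcal F_u)\Psi_u,$$
where
$$\mathcal F_u=(I+\eta G_u)^{-1}(\mathcal E_u-\eta G_uX^\star)=O(\delta)D_u .$$
Then $Z_{u+1}^\top\Psi_{u+1}=(I-\eta Z_u^\top Z_u)Z_u^\top\Psi_u+\xi_u^\top\Psi_{u+1}$.

Since $X^\star\Psi_0=0$, variation of constants and (5) give
$$\|D_s\Psi_s\|\le\gamma_s+O(\delta)\sum_{u<s}\Big(\frac1{s-u}+\eta\gamma_s\Big)\|D_u\Psi_u\| .$$
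By induction, (4) and (5), we have $\|D_s\Psi_s\|\le2\gamma_s$. It follows that $\|\Psi_s-\Psi_0\|\lesssim\delta L^7$ and $\|Z_s^\top\Psi_s\|_F\le2|\xi|$.

Define $\Psi'_u$ in the same way for the second path. By (23), $\|\mathcal F_u-\mathcal F_u'\|_{(r)}\lesssim\delta\theta\gamma_u$. So $x_s=\|D_s(\Psi_s-\Psi_s')\|_{(r)}$ satisfies
$$x_s\lesssim\delta\sum_{u<s}\Big(\frac1{s-u}+\eta\gamma_s\Big)(x_u+\theta\gamma_u).$$
Induction gives $x_s\lesssim\delta L^7\theta\gamma_s$. The matrix $X_s'=D_sO(1)$ has rank at most $r$, so
$$\|\Psi_s^\top Y_s\|_F\le\|(\Psi_s-\Psi_s')^\top X_s'\|_F+O(|\xi|)\lesssim L^{-7}\theta\gamma_s .$$
Now $\Psi_s=\Psi_s\Psi_0$ has rank at least $n-2r$, and its nonzero singular values are at least $1/2$. Hence $Y_s$ is within Frobenius distance $O(L^{-7}\theta\gamma_s)$ of the symmetric matrices supported on $\ker\Psi_s^\top$. This space has dimension at most $3r^2$ and depends only on the first path.

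*The partition.* Divide $[0,t]$ into $O(L^8)$ windows, each inside one stage and with $\sum\eta\gamma_s\le1/L$. We maintain two properties for pairs in a common cell: the claimed bound holds so far, and $\|Y_s\|_F\le\theta\gamma_s/4$ at the start of the current window. Initially one cell suffices, since $Y_0=0$.

Solve (24) entrywise and use (5). By induction on time, $\|Y_s\|_F$ grows by $O((1/L+\delta L)\theta\gamma_s)$ within the window. So the claimed bound persists to the end of the window.

If another window follows, choose one reference path in each cell. The differences from it have norm at most $\theta\gamma_s$. They lie within $O(L^{-7}\theta\gamma_s)$ of a fixed space of dimension at most $3r^2$. A volumetric net therefore splits the cell into $e^{O(r^2)}$ cells of diameter at most $\theta\gamma_s/4$. Multiplying over the windows proves the lemma. ∎

### F.3 Proof of Theorem 5

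It remains to treat A2. Choose a representative of each cell, and let $\Delta^\circ$ be its residual at time $t$. These matrices depend on $M$, $\mathcal B_0$ and $\xi$, but not on the realized $\nu$.

If the realized $\nu$ is admissible, take the representative of its cell. By Lemma 9, A1(i) and (1),
$$\langle Q,\mathcal E_t\rangle=\frac{\langle Q,M\rangle\langle M,\Delta^\circ\rangle}{\beta}+(\|\nu\|^2-1)\langle Q,\Delta^\circ\rangle+\langle\nu,\mathcal B_0\Delta^\circ\rangle+O(\delta\theta\gamma_t/L).$$

We have $|\langle Q,M\rangle|\le\theta\ell_0/L$ and $\|\Delta^\circ\|_F\le3\sqrt r\gamma_t$. So the first term is $O(\delta\theta\gamma_t/L)$. By (1) and A1(i), $\|\nu\|^2=1+O(\delta/L)$. So by (22), the second term has the same bound.

For each fixed representative, the third term is centered Gaussian. Its variance is $O(r\gamma_t^2/m)$, by A1(i) for that representative. Its modulus exceeds $\delta\gamma_t/L$ with probability at most $2e^{-c'(n+r^2)L^{10}}$, for a constant $c'>0$.

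Take a union bound over cells and times. Except with probability $e^{-nL^9}$,
$$|\langle Q,\mathcal E_t\rangle|\lesssim\delta\,\theta(Q)\,\gamma_t/L\tag{25}$$
at every time $t$ for which the realized $\nu$ is admissible. By homogeneity, $Q$ need not be normalized.

Apply (25) to the matrices
$$Q_x=xx^\top-\sum_{i\le r}x_i^2e_ie_i^\top,\qquad Q_i=e_ie_i^\top-\sigma_iX^\star/\phi^2\quad(i\le r),$$
where $x$ ranges over a $1/4$-net of the unit sphere with at most $9^n$ points. All are orthogonal to $X^\star$. They satisfy $\theta(Q_x)\le2$ and $\theta(Q_i)\le1+3\sigma_i/\bar\sigma$. The total failure probability is less than $N^{-19}$.

The matrices $Q_x$ show that $\mathcal E_t$, with its first $r$ diagonal entries set to zero, has norm $O(\delta\gamma_t/L)$. For those entries, A1(i) gives
$$|(\mathcal E_t)_{ii}|\le|\langle Q_i,\mathcal E_t\rangle|+\sigma_i|\langle X^\star,\mathcal E_t\rangle|/\phi^2\lesssim(1+\sigma_i/\bar\sigma)\,\delta\gamma_t/L .$$
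Hence $\|E_t\|\lesssim\delta\gamma_t/L$, and so $\|E_t\|\le\delta\gamma_t$. This is A2. ∎
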